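# On the Convergence of the Cross-Entropy Method When the Optimum Is Not Unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margolin proved that an elitist cross-entropy algorithm with suitable smoothing parameters converges almost surely to the optimal solution, provided that this solution is unique. We drop uniqueness, and we let the algorithm store the best $K$ of the $N$ solutions compared in each iteration (Margolin has $K=1$). Under Margolin's smoothing conditions, a tie rule for the memory that gives almost sure convergence to an optimum on every construction graph exists if and only if $N\le 2K+1$. One simple rule achieves this. The same rule works for all $K<N$ if there are at most two optimal paths, or if the graph is acyclic and unconstrained. Three optimal paths can defeat every rule when $K/N$ is small. In the convergent cases we also obtain a rate, whose exponent cannot be improved in general.

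**Keywords:** combinatorial optimization, convergence, cross-entropy, multiple optima.

## 1 Introduction

The *cross-entropy (CE)* method of Rubinstein [11] samples solutions from a probability matrix and moves the matrix, with a smoothing parameter $\alpha_t$, toward the average of the best samples. Margolin [10] considered a version that remembers the best solution found so far. Adapting Gutjahr's proof for ant algorithms [7], he showed that the matrix converges almost surely to the optimal solution if this solution is unique and

$$\alpha_t\le 1-\frac{\log(t+1)}{\log(t+2)}\ \text{ for large } t,\qquad \sum_t\alpha_t=\infty . \tag{1.1}$$

Later work has mainly concerned the smoothing parameters. For the memoryless method on binary vectors, Costa, Jones and Kroese [5] gave a series condition under which the optimum is sampled almost surely. They also showed that constant smoothing makes the distribution degenerate, though not necessarily at an optimum. Wu and Kolonko [12] extended such results to a more general algorithm. For the graph-based ant system, Gutjahr [8] removed uniqueness from a theorem on convergence with probability close to one. Manthey, van Rhijn, Safari and Vredeveld [9] proved convergence with probability one for $\alpha_t=c/t$ with small $c$. They allow several optima, but their algorithm reinforces only one stored path, so ties never enter its update.

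The CE update averages over all tied elite solutions. With a unique optimum, it becomes deterministic once the optimum is found, and the proof in [10] depends on this. With several optima it remains a nonlinear random recursion. We know of no earlier extension of Margolin's theorem to this case, although the case is common: a symmetric travelling salesman tour has two orientations, and a cut has two binary encodings.

Under conditions weaker than (1.1), and with an explicit tie rule, Theorem 3.1 proves convergence to a single optimum, with a rate, in each of the three situations named in the abstract. It contains Margolin's theorem. Theorem 3.2 shows that under (1.1) the bounds $N\le2K+1$ and "at most two" are sharp for every tie rule. It also shows that the usual rule, which keeps the stored solution on ties, can fail on two bits.

Several tools are borrowed. The condition for finding an optimum is of the type used in [5] and [9], and is not new. Comparison with a differential equation and trapping near an attractor are standard in stochastic approximation [2]. Our use of switched flows follows the idea of accessible sets in [3], together with a nearest-point argument of the kind used by Bony [4]. We also use the Baum–Eagon inequality [1], with the proof familiar from the EM algorithm [6].

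Section 2 describes the algorithm. Section 3 contains the two theorems and their proofs.

## 2 The Cross-Entropy Method with Memory

We use construction graphs as in [7] and [10]. An *instance* consists of a finite directed graph with a start node, a nonempty set of *feasible paths*, and a cost for each of them. A feasible path begins at the start node, repeats no node, and cannot be prolonged without repeating one. Not every such maximal path has to be feasible. An arc is *feasible* after an initial segment if appending it gives an initial segment of a feasible path. Let $\mathcal O$ be the set of feasible paths of least cost. Different encodings of one solution count separately.

All matrices below have one row per node. Row $r$ is a probability vector on the arcs leaving $r$ and one artificial entry $(r,f)$, which plays no part in sampling. A path $x$ is identified with the 0–1 matrix that has ones on its arcs, and has $x_{rf}=1$ for each node $r$ that it does not leave. Let $\Delta$ be the convex hull of $\mathcal O$. Norms are Euclidean.

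A positive matrix $p$ generates a path by choosing among the feasible arcs in proportion to their weights. Thus $x$ has probability

$$\mu_p(x)=\prod_{(r,v)\in x}\frac{p_{rv}}{Z_r(x,p)}\ \ge\prod_{(r,v)\in x}p_{rv}, \tag{2.1}$$

where $Z_r(x,p)$ is the total weight of the arcs feasible when $x$ reaches $r$. Put $q(p)=\mu_p(\mathcal O)$.

Fix integers $1\le K<N$ and numbers $\alpha_t\in[0,1)$. Write

$$M=N-K,\qquad \rho=K/N,\qquad \tau_t=\sum_{i<t}\alpha_i,\qquad \pi_t=\prod_{i<t}(1-\alpha_i).$$

**Algorithm 2.1 Graph-Based CE Algorithm with Memory:**

***Step 1.*** *Let $P_0$ have uniform rows. Let the memory be a list of $K$ paths drawn independently from $\mu_{P_0}$. Set $t=0$.*

***Step 2.*** *Draw $M$ new paths independently from $\mu_{P_t}$. Among the $N$ stored and new paths, counted with multiplicity, call elite those whose cost is at most the $K$-th smallest cost. Let $C_{t+1}$ be their mean, and set*

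$$P_{t+1}=(1-\alpha_t)P_t+\alpha_tC_{t+1}.$$

***Step 3.*** *Store $K$ cheapest of these $N$ paths, increase $t$, and return to Step 2.*

For $K=1$ this is the algorithm GBCE/CM of [10], which leaves the handling of ties in Step 3 unspecified. A *tie rule* is any way of resolving them, possibly using the whole history and independent randomness.

**Definition 2.1** *For $\lambda\ge0$, the $\lambda$-rule prefers stored paths to new paths of equal cost, and otherwise preserves the order of tied paths, with one exception. In iteration $t$ an independent coin with success probability $\min(1,\lambda\alpha_t)$ is tossed. Suppose that it succeeds, and that all stored paths and at least one new path have the least cost among the $N$ paths. Then the first stored path is dropped and the first such new path is appended to the list.*

For $K=1$, the $0$-rule replaces the stored path only on strict improvement.

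**Definition 2.2** *Let $E^*$ be the set of arcs lying on optimal paths. An instance is free if, whenever an initial segment of a feasible path lies in $E^*$ and ends at $r$, every arc of $E^*$ leaving $r$ is feasible after it.*

An instance with one optimal path is free. So is every *acyclic and unconstrained* instance, meaning an acyclic graph in which all maximal paths from the start are feasible. This includes the usual generation of vectors with independent coordinates, with an arbitrary cost function.

## 3 Convergence without Uniqueness

Let $\mathcal F_t$ denote the history before iteration $t$. Suppose that the memory consists of optimal paths, with mean $\bar x\in\Delta$. The elite is then the memory together with the optimal new paths. Hence $E[C_{t+1}\mid\mathcal F_t]-P_t=F_{\bar x}(P_t)$, where

$$F_{\bar x}(p)=a(q(p))\,\bar x+g(q(p))\sum_{y\in\mathcal O}\mu_p(y)\,y-p, \tag{3.1}$$

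$$a(q)=E\,\frac{K}{K+\mathrm{Bin}(M,q)},\qquad g(q)=E\,\frac{M}{K+1+\mathrm{Bin}(M-1,q)} .$$

Both $a$ and $g$ are polynomials. The function $g$ is non-increasing, and strictly decreasing if $M\ge2$. Moreover,

$$a+qg=1,\qquad g(0)=\frac M{K+1},\qquad g(1)=1-\rho,\qquad \rho\le a(q)\le\frac{K}{(M+1)q}. \tag{3.2}$$

The last bound follows from $E[1/(1+\mathrm{Bin}(M,q))]=(1-(1-q)^{M+1})/((M+1)q)$.

**Theorem 3.1** *Let $\ell$ be the least number of arcs in an optimal path, and assume*

$$\alpha_t\to0,\qquad\sum_t\alpha_t=\infty,\qquad\sum_t\pi_t^{\ell}=\infty. \tag{3.3}$$

*Run Algorithm 2.1 with the $\lambda$-rule, $\lambda>0$. Suppose that at least one of the following holds:*

*(a) $N\le2K+1$ (here $\lambda=0$ is also allowed if $K=1$);*

*(b) there are at most two optimal paths;*

*(c) the instance is free.*

*Then, with probability one, there is a random $X^*\in\mathcal O$ such that the memory eventually consists of $K$ copies of $X^*$ and, for every $\gamma<\rho$,*

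$$\|P_t-X^*\|=O(e^{-\gamma\tau_t}),\qquad 1-\mu_{P_t}(X^*)=O(e^{-\gamma\tau_t}), \tag{3.4}$$

*with random implied constants.*

Condition (1.1) gives $\alpha_t=O(1/(t\log t))$ and $\pi_t\ge \mathrm{const}/\log t$, so it implies (3.3). One may also take $\alpha_t=c/(t+2)$ with $0<c\le1/\ell$, and then the errors are $O(t^{-c\gamma})$.

**Proof**

*1. Finding optimal paths.* Since $P_t\ge\pi_tP_0$, (2.1) gives $q(P_t)\ge \mathrm{const}\cdot\pi_t^\ell$. By the conditional Borel–Cantelli lemma, optimal paths are drawn infinitely often. Hence, under any tie rule, the memory eventually lies in $\mathcal O^K$. From then on $C_{t+1}\in\Delta$, so the distance from $P_t$ to $\Delta$ tends to zero.

Fix $\gamma\in(0,\rho)$, and let $G$ be the event that the conclusion holds for this $\gamma$. The matrix and the memory form a Markov chain. Let $h(t,p,\mathbf x)$ be the probability of $G$ when this chain starts at time $t$ from a positive matrix $p$ and a memory $\mathbf x\in\mathcal O^K$. It suffices to prove $h\equiv1$, and then to let $\gamma\uparrow\rho$ along a sequence. We write $[x]$ for the memory consisting of $K$ copies of $x$.

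*2. A drift inequality.* Let $x\in\mathcal O$ have nodes $v_0,\dots,v_n$. Put $u_i(p)=1-p_{v_iv_{i+1}}$ for $i<n$, and let $u_n(p)$ be the mean of $1-p_{rf}$ over the nodes $r\notin\{v_0,\dots,v_{n-1}\}$. For $0<\varepsilon<1$ define

$$U(p)=\sum_{i=0}^n\varepsilon^iu_i(p).$$

This function is affine and lies between two positive multiples of $\|p-x\|$.

A path $Y$ drawn from $\mu_p$ first departs from $x$ at $v_j$ with probability at most $u_j(p)$. Also, $u_i(Y)\le1$, and $u_i(Y)=0$ unless $Y$ departs at some $v_j$ with $j\le i$. Thus $E\,u_i(Y)\le u_0(p)+\dots+u_i(p)$, and we get

$$E\,U(Y)\le\frac{U(p)}{1-\varepsilon},\qquad 1-\mu_p(x)\le\varepsilon^{-n}U(p). \tag{3.5}$$

Since $U\ge0$ and $U(x)=0$, (3.1) shows that whenever the memory is $[x]$,

$$E[U(P_{t+1})\mid\mathcal F_t]\le\Big(1-\alpha_t+\alpha_t\frac{g(q(P_t))}{1-\varepsilon}\Big)U(P_t). \tag{3.6}$$

*3. Capture near an optimal path.* We have $g(1)=1-\rho<1-\gamma$. By (3.5), we can choose $\varepsilon$ and then $\eta_0>0$ so that $U(p)\le\eta_0$ implies $g(q(p))/(1-\varepsilon)\le1-\gamma$.

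Start at time $t_0$ from $(p,[x])$ with $U(p)\le\eta_0$. Let $\sigma$ be the first time at which $U(P_t)>\eta_0$ or the memory differs from $[x]$. Put $b_t=\prod_{i=t_0}^{t-1}(1-\gamma\alpha_i)$. By (3.6), $U(P_t)/b_t$ stopped at $\sigma$ is a nonnegative supermartingale.

An exit of the first kind therefore has probability at most $U(p)/\eta_0$. An exit of the second kind needs a successful coin and a new path different from $x$. By (3.5), its probability is at most

$$\sum_{t\ge t_0}\lambda\alpha_tM\varepsilon^{-n}E[U(P_t);\,t<\sigma]\le\lambda M\varepsilon^{-n}U(p)\sum_{t\ge t_0}\alpha_tb_t\le\frac{\lambda M\varepsilon^{-n}}{\gamma}\,U(p).$$

The supermartingale is almost surely bounded, so $G$ holds almost surely on $\{\sigma=\infty\}$. Hence there is $\eta>0$ such that, for all $t$ and all $x\in\mathcal O$,

$$h(t,p,[x])\ge\tfrac12\qquad\text{if }\|p-x\|\le\eta. \tag{3.7}$$

*4. Bad states.* Call $(p,\mathbf x)\in\Delta\times\mathcal O^K$ *bad* if $h(t_k,p_k,\mathbf x)\to0$ for some times $t_k\to\infty$ and positive matrices $p_k\to p$. The bad states form a closed set. By Lévy's zero–one law, $h$ evaluated along the chain tends to the indicator of $G$. So if $h\not\equiv1$, compactness gives a bad state. We assume that one exists and derive a contradiction.

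Take a bad state with its sequences $t_k,p_k$, and start the chain at $(t_k,p_k,\mathbf x)$. The *window of length $s$* runs from $t_k$ to the first time $t_k'$ with $\tau_{t_k'}-\tau_{t_k}\ge s$. Since $\alpha_t\to0$, the probability that all coins in the window fail tends to $e^{-\lambda s}$. Conditioning on this event freezes the memory and leaves the sampling rule unchanged. We shall use the following principle.

(P) *Let $D$ be closed and $c>0$. Suppose that, for all large $k$, the chain visits $D\times\{\mathbf y\}$ during the window with probability at least $c$. Then $(p',\mathbf y)$ is bad for some $p'\in D$.*

Indeed, $h$ along the chain is a martingale. By optional stopping, some possible visit has $h\le h(t_k,p_k,\mathbf x)/c$. Its matrix is positive and lies within $\|p_k-p\|$ of $\Delta$. A convergent subsequence of these matrices proves (P).

For $p\in\Delta$, let $S(p)$ be the set of arcs of positive weight, and let $\mathcal O_p\neq\emptyset$ be the set of optimal paths contained in $S(p)$. We claim that, for $\lambda>0$,

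$$(p,\mathbf x)\text{ bad},\ \ y\in\mathcal O_p\quad\Longrightarrow\quad(p,[y])\text{ bad}. \tag{3.8}$$

In a window of length $s\le1$, for large $k$, the matrix stays within $O(s)$ of $p$. The weights of the arcs of $y$ stay bounded below, so $\mu_{P_t}(y)\ge c>0$. With probability at least $c(1-e^{-\lambda s})-o(1)$, some coin succeeds and the first new path in the first such iteration is $y$. The memory then becomes $(x_2,\dots,x_K,y)$. Applying (P) and letting $s\to0$ shows that $p$ is bad with this memory. Repeating the argument $K$ times gives (3.8).

*5. Case (a).* There is a bad state of the form $(p,[x])$. This follows from (3.8), and is automatic if $K=1$. Condition on the failure of all coins in a window of length $s>2$.

We have $C_{t+1}\ge\rho x$ entrywise. So once $\tau_t-\tau_{t_k}\ge1$, every arc of $x$ has weight at least $\rho(1-e^{-1})\ge\rho/2$, and $q(P_t)\ge q_0=(\rho/2)^n$. Here $g(q_0)<1$: for $M=1$ we have $g\equiv1/(K+1)$, and for $2\le M\le K+1$ we have $g(q_0)<g(0)\le1$.

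Choose a new $\varepsilon$ such that $c=1-g(q_0)/(1-\varepsilon)>0$. By (3.6),

$$E\,U(P_{t_k'})\le e^{-c(s-2)}\max U .$$

For large $s$, Markov's inequality gives $\|P_{t_k'}-x\|\le\eta/2$ with conditional probability at least $1/2$. Then (P) yields a bad state $(p',[x])$ with $\|p'-x\|\le\eta/2$, contradicting (3.7).

*6. Flows in cases (b) and (c).* Instances with one optimal path are free, so in case (b) we assume exactly two. For $p\in\Delta$, define $\mu_p(y)$ by (2.1) if $y\in\mathcal O_p$, and as zero for other optimal $y$. This defines $q$ and $F_{\bar x}$ on $\Delta$. For every positive $p'$ and every $y\in\mathcal O$,

$$|\mu_{p'}(y)-\mu_p(y)|\le\mathrm{const}\cdot\frac{\|p'-p\|}{\min_{e\in S(p)}p_e}. \tag{3.9}$$

To see this, note that the factors in (2.1) lie in $[0,1]$, and that $|A'/Z'-A/Z|\le(|A'-A|+|Z'-Z|)/Z$ when $0\le A'\le Z'$. This proves (3.9) for $y\in\mathcal O_p$. Otherwise, let $(r,v)$ be the first arc of $y$ outside $S(p)$. It suffices to show that some arc of $S(p)$ is feasible at this step, because the same estimate then applies to this factor with $A=0$.

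- In case (b), $p$ is the other optimal path. It agrees with $y$ up to $r$, and its next arc is feasible.
- In case (c), some path of $\mathcal O_p$ visits $r$. It cannot end there, since freeness would make $(r,v)$ a feasible continuation. Its next arc is feasible for $y$, again by freeness.

In particular, (3.9) implies that $q$ is continuous on $\Delta$.

Let $\Delta_p=\{z\in\Delta:S(z)=S(p)\}$ and $y\in\mathcal O_p$. On matrices whose arcs of positive weight are exactly $S(p)$, the formula for $F_y$ is smooth, and $F_y(z)+z$ is a convex combination of $\mathcal O_p$. By variation of constants, the solution $\Phi_s^y(p)$ of $\dot z=F_y(z)$, $z(0)=p$, satisfies $\Phi^y_s(p)\ge e^{-s}p$, stays in $\Delta_p$, and exists for all $s\ge0$.

Let $R$ be the set of matrices that occur in bad states. It is nonempty and compact, and

$$R\cap\mathcal O=\emptyset,\qquad \Phi_s^y(p)\in R\quad(p\in R,\ y\in\mathcal O_p,\ s\ge0). \tag{3.10}$$

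The first assertion follows from (3.7) and (3.8). For the second, use the bad state $(p,[y])$ and condition on the failure of all coins in a window of length $s$. With $z_t=\Phi^y_{\tau_t-\tau_{t_k}}(p)$, we have

$$P_{t+1}=P_t+\alpha_tF_y(P_t)+\alpha_t\xi_{t+1},\qquad z_{t+1}=z_t+\alpha_tF_y(z_t)+O(\alpha_t^2),$$

where the $\xi_t$ are bounded martingale differences. The sum of $\alpha_t^2$ over the window tends to zero. By Doob's inequality, the partial sums of $\alpha_t\xi_{t+1}$ tend to zero in probability, uniformly over the window. By (3.9), $\|F_y(P_t)-F_y(z_t)\|\le\mathrm{const}\cdot\|P_t-z_t\|$ there. The discrete Gronwall inequality now gives $P_{t_k'}\to\Phi_s^y(p)$ in probability. Applying (P) to arbitrarily small balls around this point proves (3.10).

*7. Case (b).* Let $\mathcal O=\{x,y\}$ and take $p=ux+(1-u)y\in R$, so that $0<u<1$. Each factor of $\mu_p(x)$ is $1$ or $u$, and it is $u$ where the two paths first separate. Thus $\mu_p(x)=u^i$, and likewise $\mu_p(y)=(1-u)^j$, with $i,j\ge1$ independent of $u$.

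By symmetry, assume $u^{i-1}\ge(1-u)^{j-1}$. This inequality persists as $u$ increases. Along $\Phi^x$, (3.1) and (3.2) give

$$\dot u=(1-u)\big[a+g\,u\,\big(u^{i-1}-(1-u)^{j-1}\big)\big]\ge\rho(1-u).$$

Hence $u\to1$ and $x\in R$, contradicting (3.10).

*8. Case (c).* Among the maximizers of $q$ on $R$, choose $p$ of largest norm. Let $H$ be the affine hull of $\mathcal O_p$. We shall show that $H=\{p\}$.

Consider positive transition probabilities $\theta=(\theta_e)_{e\in S(p)}$, summing to one at each node left by an arc of $S(p)$. Put

$$\theta^y=\prod_{e\in y}\theta_e,\qquad Q(\theta)=\sum_{y\in\mathcal O_p}\theta^y,\qquad m(\theta)=\frac1{Q(\theta)}\sum_{y\in\mathcal O_p}\theta^y\,y\ \in\Delta_p .$$

For $z\in\Delta_p$, let $z_r$ be the total weight of the arcs leaving $r$, excluding the artificial entry, and put $\theta_{rv}(z)=z_{rv}/z_r$. Freeness gives $\mu_z(y)=\theta(z)^y$ and $q(z)=Q(\theta(z))$.

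Moreover, $\theta(z)$ determines $z$. Indeed, $E^*$ is acyclic, since otherwise freeness would allow a path to repeat a node. As in part 6, no optimal path ends at a node left by an arc of $S(p)$. At such a node $z_r$ equals the entering weight, or $1$ at the start. So $z$ is recovered in topological order.

First we show that $m=m(\theta(p))$ equals $p$. By (3.10), the derivative of $\log q$ at $p$ in each direction $F_y(p)$, $y\in\mathcal O_p$, is nonpositive. The average of these directions with weights $\mu_p(y)/q(p)$ is $m-p$. The derivative in this direction is

$$\sum_{(r,v)\in S(p)}m_{rv}\Big(\frac{m_{rv}}{p_{rv}}-\frac{m_r}{p_r}\Big)=\sum_r\Big(\sum_v\frac{m_{rv}^2}{p_{rv}}-\frac{m_r^2}{p_r}\Big).$$

By the Cauchy–Schwarz inequality, each bracket on the right is nonnegative, so each vanishes. The equality case gives $\theta(m)=\theta(p)$, and hence $m=p$.

Next we show that $R$ contains a neighbourhood of $p$ in $H$. Since $p=m$, the point $p$ lies in the relative interior of the convex hull of $\mathcal O_p$, and $F_y(p)=a(q(p))(y-p)$. By continuity and compactness of the unit sphere, there is $\delta>0$ such that every $z\in H$ with $\|z-p\|\le2\delta$ lies in $\Delta_p$ and satisfies

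$$\max_{y\in\mathcal O_p}\ w\cdot F_y(z)>0\qquad\text{for all nonzero }w\text{ parallel to }H.$$

Let $z'\in H$ with $\|z'-p\|<\delta$, and let $z$ be a point of $R\cap H$ nearest to $z'$. Then $\|z-p\|\le2\delta$. If $z\ne z'$, taking $w=z'-z$ gives a flow from $z$ that stays in $R\cap H$ and moves closer to $z'$. This is impossible, so $z'\in R$.

Finally, let $\theta$ be close to $\theta(p)$. Then $m(\theta)$ is close to $p$ and so lies in $R$. With $\theta'=\theta(m(\theta))$, Jensen's inequality gives the Baum–Eagon bound

$$\log\frac{Q(\theta')}{Q(\theta)}\ge\sum_{e\in S(p)}m_e(\theta)\log\frac{\theta'_e}{\theta_e}=\sum_rm_r(\theta)\sum_v\theta'_{rv}\log\frac{\theta'_{rv}}{\theta_{rv}}\ge0 .$$

Therefore $Q(\theta)\le q(m(\theta))\le q(p)$, and $\theta(p)$ is an interior local maximum of $Q$. But $Q$ is affine in each row of $\theta$, and an affine function with an interior maximum is constant. Changing one row at a time within a product neighbourhood shows that $Q$ is constant near $\theta(p)$.

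Thus all points of $H$ near $p$ maximize $q$ on $R$. Since $p$ has the largest norm among the maximizers, $H=\{p\}$. So $p\in\mathcal O$, contradicting (3.10). □

If the optimal path is unique, all tie rules coincide once the memory is optimal. Since part 1 holds for every rule, the proof recovers Theorem 3.1 of [10] in full.

**Remark 3.1** *The bound $\rho$ on the exponent cannot be raised.* Take two paths of one arc each, both optimal. Assume (1.1) and use any tie rule. Let $u_t$ be the weight of either arc, and put $b_t=\prod_{i<t}(1-\rho\alpha_i)\in[\pi_t,1]$. By (3.1), $u_t/b_t$ is a submartingale. It is at least $u_0\pi_t\ge\mathrm{const}/\log t$, and its martingale increments are $O(\alpha_t/b_{t+1})=O(1/t)$. By Doob's inequality, the probability that it later falls below half its value at time $T$ is $O(\log^2T/T)$. Since $b_t\ge\mathrm{const}\cdot e^{-\rho\tau_t}$, both arcs satisfy $\liminf u_te^{\rho\tau_t}>0$ almost surely.

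We now show what can happen outside the cases of Theorem 3.1.

**Theorem 3.2** *Assume $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, as is the case under (1.1).*

*(i) Let $N>2K+1$ and $\delta>0$. There is an instance on which, under every tie rule, $\limsup q(P_t)\le\delta$ with positive probability.*

*(ii) There are $\rho_0>0$ and an instance with exactly three optimal paths on which, if $K/N\le\rho_0$, then under every tie rule $\limsup q(P_t)\le0.8$ with positive probability.*

*(iii) Let $K=1$ and $N\ge10$. There is a free instance with two optimal paths on which, under the $0$-rule, $\limsup q(P_t)<1$ with positive probability.*

**Proof**

Each graph will be a chain of *switches*. A switch is a node with two or three outgoing arcs, its *options*. Each option leads through its own intermediate node to the next switch, or to the terminal node. Depending on its earlier choices, a path is either *unrestricted* at a switch or *forced* to take one option.

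For $p\in\Delta$, the options of each switch have total weight one. So $\mu_p(y)$ extends continuously from positive matrices to $\Delta$, where it is the product of the weights of the unrestricted choices of $y$. The functions $q$ and $F_{\bar x}$ extend accordingly.

*1. A trapping criterion.* Let $A=\Delta$ in (i) and (ii). In (iii), $A$ will consist of one optimal path. Let $V_1,\dots,V_d$ be convex polynomials in the matrix entries, let $V=\max_iV_i$, and let $c<c'$. Suppose that there are $y_1,\dots,y_M\in\mathcal O$ such that, for all $\bar x\in A$:

- (T1) $V\big((K\bar x+y_1+\dots+y_M)/N\big)<c$;
- (T2) $\nabla V_i(p)\cdot F_{\bar x}(p)<0$ whenever $p\in\Delta$, $V_i(p)\ge c$ and $V(p)\le c'$.

We claim that, with positive probability, the mean of the memory stays in $A$ and all limit points of $P_t$ lie in $\{p\in\Delta:V(p)\le c'\}$.

For any $T$, with positive probability the initial memory is optimal with mean in $A$, and the new paths are $y_1,\dots,y_M$ in each of the first $T$ iterations. Condition on this event. The mean of the memory then stays in $A$, and $P_t$ is within $O(\pi_t)$ of $\Delta$ for all $t$. For large $T$, (T1) and convexity give $V(P_T)<c$. By compactness, (T2) also holds with $P_t$ in place of $p$ for all $t\ge T$. Now

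$$V_i(P_{t+1})-V_i(P_t)=\alpha_t\nabla V_i(P_t)\cdot F_{\bar x_t}(P_t)+\alpha_t\xi_{i,t+1}+O(\alpha_t^2),$$

where $\bar x_t$ is the mean of the memory and the $\xi_{i,t}$ are bounded martingale differences.

For large $T$, each step after $T$ changes $V_i$ by less than $(c'-c)/2$. By Doob's inequality, with probability at least $1/2$, the last two terms sum to less than $(c'-c)/2$ over every interval after $T$, for every $i$. On this event, suppose that $V$ first exceeds $c'$ at time $t>T$, say $V_i(P_t)>c'$. Let $t'<t$ be the last time with $V_i(P_{t'})<c$. The drift terms strictly between $t'$ and $t$ are negative, so $V_i(P_t)<c+(c'-c)=c'$. This contradiction proves the claim.

*2. Part (i).* Let $n$ be large, put $\varepsilon=n^{-2}$, and choose $k$ with $(1-\varepsilon)^k\le n^{-2}$. The first switch selects a *type* $i\in\mathbb Z_3$. Then come $k$ binary *address switches* for each type. Last come $n$ binary *test switches* for each pair $(i,j)$ with $j\in\{0,1\}^k$. A path of type $i$ obeys the following constraints.

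- It is unrestricted at the address switches of $i$. Its choices there form its *address* $j$.
- It takes $0$ at the address switches of $i+1$, and $1$ at those of $i+2$.
- It is unrestricted at the test switches of $(i,j)$.
- It takes $0$ at the other test switches of type $i$, and $1$ at all test switches of the other types.

The cost is $0$ if the path takes $1$ at all test switches of $(i,j)$, and is $1$ otherwise. So there is one optimal path for each pair $(i,j)$.

Let $p\in\Delta$ give this path the coefficient $w_{ij}$. Then $u_i=\sum_jw_{ij}$ is the weight of option $i$ at the first switch. Suppose that all $u_i\ge\varepsilon$. Both options of every address switch then have weight at least $\varepsilon$. Hence type $i$ draws address $j$ with a probability $\sigma_{ij}\le n^{-2}$. At each test switch of $(i,j)$, option $1$ has weight $1-u_i+w_{ij}$. A path of type $i$ is therefore optimal with probability

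$$\varphi_i=\sum_j\sigma_{ij}(1-u_i+w_{ij})^n .$$

Since $(1-u_i+w_{ij})^n\le(1-u_i)^n+nw_{ij}$ and $u(1-u)^n\le1/n$, we obtain

$$(1-u_i)^n\le\varphi_i\le(1-u_i)^n+\frac1n,\qquad q(p)=\sum_iu_i\varphi_i\le\frac4n .$$

If also $u_i\le2\varepsilon$, then $\varphi_i\ge1-2/n$. By (3.1), the $u_i$-component of $F_{\bar x}(p)$ is then at least

$$u_i\big[g(4/n)(1-2/n)-1\big].$$

This is positive for large $n$, because $g(0)=M/(K+1)>1$. So (T2) holds with $V_i=-u_i$, $c=-2\varepsilon$ and $c'=-\varepsilon$.

Since $M\ge3$, we can include all three types among $y_1,\dots,y_M$. Then (T1) holds as soon as $2\varepsilon<1/N$. With positive probability, therefore, $\limsup q(P_t)\le4/n$, which is at most $\delta$ for large $n$.

*3. Part (ii).* Use five binary switches. The feasible strings are $00{*}00$, $01011$ and $101{*}{*}$, where each $*$ is arbitrary. The optimal ones are $x_1=00100$, $x_2=01011$ and $x_3=10111$. For $p=\sum_iw_ix_i\in\Delta$,

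$$\mu_p(x_1)=(1-w_3)(1-w_2)^2,\quad\mu_p(x_2)=(1-w_3)w_2,\quad\mu_p(x_3)=w_3(w_2+w_3)^2 .$$

The coordinates $w=(w_2,w_3)$ are entries of $p$. In these coordinates, $F_{\bar x}=a\,(\bar x-w)+g\,\Psi(w)$, where

$$\Psi(w)=\big(w_2(1-w_3-q),\ w_3((w_2+w_3)^2-q)\big).$$

Let $\zeta=0.34729\ldots$ be the root of $\zeta^3-3\zeta+1$ in $(0,1)$, so that $(1-\zeta^2)^2=1-\zeta+\zeta^2$. At $w^*=(1-\zeta,\ \zeta-\zeta^2)$ we have $q=1-\zeta+\zeta^2=0.773\ldots$ and $\Psi=0$. The partial derivatives of $q$ in $w_3$ and $w_2$ there are $q_3=2w_3(1-\zeta^2)$ and $q_2=q_3+q(1-2\zeta)$. The Jacobian of $\Psi$ at $w^*$ is

$$\begin{pmatrix}-w_2q_2&-w_2(1+q_3)\\ w_3(2-2\zeta^2-q_2)&w_3(2-2\zeta^2-q_3)\end{pmatrix}\approx\begin{pmatrix}-0.414&-0.913\\0.255&0.308\end{pmatrix},$$

with entries correct to $0.001$. Its trace is negative and its determinant is positive.

By Lyapunov's theorem, there are a positive definite quadratic form $V$ in $w-w^*$ and $c'>0$ such that $\nabla V\cdot\Psi<0$ on $\{0<V\le c'\}$. Decrease $c'$ so that $0.7\le q\le0.8$ on this set, and put $c=c'/2$. By (3.2), $g\ge1-\rho$, and $a\to0$ uniformly there as $\rho\to0$. So (T2) holds for small $\rho$.

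Choose $y_1,\dots,y_M$ so that the proportions of $x_1,x_2,x_3$ are within $1/M$ of their coefficients at $w^*$. The point in (T1) is then within $O(\rho)$ of $w^*$. So (T1) also holds for small $\rho$, which proves (ii).

*4. Part (iii).* Use two binary switches without constraints, with optimal strings $00$ and $11$, and let $A=\{00\}$. Let $u$ be the weight of option $1$ at the first switch. On $\Delta$ we have $q=u^2+(1-u)^2$, and the $u$-component of $F_{00}$ is

$$u\big[(1-a)u/q-1\big].$$

At $u=3/4$ we have $q=5/8$ and, by (3.2), $a\le8/(5N)\le0.16$. Thus $(1-a)u/q\ge1.008$. By continuity, (T2) holds for $V=-u$, $c'=-3/4$ and $c$ slightly below $c'$. Taking all $y_j=11$ gives (T1), since $M/N\ge0.9$.

On the resulting event, every limit point has $u\ge3/4$. It also has $u\le1-1/N$, because the stored path $00$ is always elite. Hence $\limsup q(P_t)<1$. □

Theorems 3.1(a) and 3.2(i) together give the exact threshold.

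**Corollary 3.1** *Assume (1.1). A tie rule under which $P_t$ converges almost surely to an optimal path on every instance exists if and only if $N\le2K+1$. For the algorithm GBCE/CM of [10], the condition is $N\le3$.*

## 4 Conclusion

Under Margolin's smoothing conditions, uniqueness of the optimum can be dropped on all construction graphs, with a suitable tie rule, exactly when $N\le2K+1$. For larger samples, the $\lambda$-rule with $\lambda>0$ still gives convergence on free instances and on instances with two optimal paths. The latter include the symmetric travelling salesman problem with a fixed start city and one optimal tour up to orientation.

The instances in Theorem 3.2(i) and (ii) use constraints beyond the ban on repeated nodes. We have not decided whether the travelling salesman problem can fail in the same way when it has three or more optimal paths and $N>2K+1$.

## References

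[1] Baum, L.E. and J.A. Eagon (1967), "An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology", *Bulletin of the American Mathematical Society* **73**, 360–363.

[2] Benaïm, M. (1999), "Dynamics of stochastic approximation algorithms", in: *Séminaire de Probabilités XXXIII*, Lecture Notes in Mathematics **1709**, Springer, 1–68.

[3] Benaïm, M., Le Borgne, S., Malrieu, F. and P.-A. Zitt (2015), "Qualitative properties of certain piecewise deterministic Markov processes", *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **51**, 1040–1075.

[4] Bony, J.-M. (1969), "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés", *Annales de l'Institut Fourier* **19**, 277–304.

[5] Costa, A., Jones, O.D. and D. Kroese (2007), "Convergence properties of the cross-entropy method for discrete optimization", *Operations Research Letters* **35**, 573–580.

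[6] Dempster, A.P., Laird, N.M. and D.B. Rubin (1977), "Maximum likelihood from incomplete data via the EM algorithm", *Journal of the Royal Statistical Society B* **39**, 1–38.

[7] Gutjahr, W.J. (2002), "ACO algorithms with guaranteed convergence to the optimal solution", *Information Processing Letters* **82**, 145–153.

[8] Gutjahr, W.J. (2003), "A generalized convergence result for the graph-based ant system metaheuristic", *Probability in the Engineering and Informational Sciences* **17**, 545–569.

[9] Manthey, B., van Rhijn, J., Safari, A. and T. Vredeveld (2025), "Convergence and running time of time-dependent ant colony algorithms", arXiv:2501.10810.

[10] Margolin, L. (2005), "On the convergence of the cross-entropy method", *Annals of Operations Research* **134**, 201–214.

[11] Rubinstein, R.Y. (1999), "The cross-entropy method for combinatorial and continuous optimization", *Methodology and Computing in Applied Probability* **1**, 127–190.

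[12] Wu, Z. and M. Kolonko (2014), "Asymptotic properties of a generalized cross-entropy optimization algorithm", *IEEE Transactions on Evolutionary Computation* **18**, 658–673.
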